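\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CB}{\mathcal B}
\newcommand{\CS}{\mathcal S}
\newcommand{\CH}{\mathcal H}
\newcommand{\CR}{\mathcal R}
\newcommand{\CE}{\mathcal E}
\newcommand{\CP}{\mathcal P}
\newcommand{\sD}{\mathsf D}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\title{Overfitting Removes Spurious Minima\\ in Hyper-Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper-kernel ridge regression (HKRR) learns a linear representation together with a kernel predictor. Its statistical guarantees concern a global minimizer of a nonconvex objective, whereas its algorithms are only known to reach a critical point. We close this gap for a class of Gaussian multi-index models in dimension $D$ that includes Hermite polynomials and products of coordinates of every degree. Our main result is that, with a large constant latent dimension and $m\ge D^{3+\varepsilon}$ samples, the empirical HKRR objective has no spurious local minima among orthonormal representations. Every second-order critical point captures the index space at the parametric rate $\sqrt{D/m}$, up to logarithms, and variable projection converges to a point of this quality from almost every orthonormal initialization. A minibatch version needs only $\tilde O(D)$ samples. Neither exponent depends on the information exponent of the link. The cause is overfitting: the optimism of the training error contributes negative curvature where the population objective is flat.
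\end{abstract}

\section{Introduction}

Why gradient methods find good representations is a central question in learning theory. Two ideas recur in attempts to answer it. One is \textbf{concentration}. Given enough data, the training objective resembles its population version, and a favorable geometry of the latter is inherited by the former \cite{MBM}. The other is \textbf{overparameterization}. A model larger than necessary is often easier to train, because it has more directions in which to descend \cite{BM}. In both accounts, the part of the training error that comes from fitting noise is treated as a nuisance.

Multi-index models (MIMs), in which the output depends on $d_*$ linear combinations of $D$ inputs, show the limits of this view. Suppose the inputs are Gaussian and the link function is orthogonal to all polynomials of degree less than $p_*$. The population objective is then very flat around uninformative representations. Online gradient descent on a single neuron needs about $D^{p_*-1}$ samples \cite{BGJ}, and methods based on correlations with the labels face a barrier at $D^{p_*/2}$ \cite{DLS}. The known ways around this barrier transform the labels, either explicitly or by reusing samples along the trajectory. They do not describe the global geometry of the least-squares problem.

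Our starting point is the work of Huang, Labarri\`ere, De Vito, Poggio and Rosasco \cite{HKRR} on hyper-kernel ridge regression (HKRR). This method runs kernel ridge regression on $Bx$, with $B\in\R^{d\times D}$, and selects $B$ by minimizing the regularized training error. They prove that a global minimizer learns MIMs with polynomially many samples in $D$. They also prove that two algorithms, one of which is variable projection (VarPro), converge to critical points. Whether these points are any good is left open. In their experiments VarPro is sometimes trapped, and a latent dimension $d>d_*$ often does better than $d=d_*$.

We show that a large latent dimension and a small ridge remove the traps, and that they do so through overfitting. A kernel predictor absorbs more of the residual at isolated points than at points in dense regions. The training error is therefore lower when points with large residuals lie in the tails of the latent distribution. This favors directions on which the \emph{size} of the residual depends, even when the residual is uncorrelated with every low-degree polynomial. The resulting curvature is proportional to the number of degrees of freedom divided by the sample size. When $d$ is large, it exceeds all random fluctuations of the objective, uniformly in $B$.

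Our main contribution is a theorem on the finite-sample landscape. Under an explicit condition on the link, $D^{3+\varepsilon}$ samples suffice for all second-order critical points to be accurate, whatever the value of $p_*$. A second contribution concerns algorithms. Full-batch VarPro with a small constant step converges to an accurate solution from almost every orthonormal initialization, and a minibatch version does so from a nearly linear number of samples.

Section~\ref{sec:bg} fixes the notation. Section~\ref{sec:hkrr} describes the estimator, the algorithms and the role of overfitting. Section~\ref{sec:thms} states the results and compares them with earlier work, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Background}\label{sec:bg}

\paragraph{Gaussian multi-index models.}
We observe independent copies $(x_i,y_i)_{i=1}^m$ of a pair $(x,y)$ with $x\sim N(0,I_D)$ and regression function
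\[
f_*(x)=g_*(B_*x),\qquad B_*\in\R^{d_*\times D},\quad B_*B_*^\top=I .
\]
The row space of $B_*$ is the \emph{index space}, and the risk is $\CR(f)=\E(f(x)-y)^2$. The \emph{information exponent} $p_*$ is the smallest positive degree in the Hermite expansion of $g_*$. We write $\phi_j$ for the orthonormal Hermite polynomials in one variable and $\gamma$ for the standard Gaussian density on $\R^d$. Matrix norms are operator norms unless marked otherwise.

\paragraph{Kernels and leverage.}
Let $k$ be a kernel on $\R^d$ with reproducing kernel Hilbert space $\CH$. Let $k_z=k(z,\cdot)$ and $\Sigma=\int k_z\otimes k_z\,\gamma(z)\,dz$. For a ridge parameter $\lambda>0$, define
\[
\psi(z)=(\Sigma+\lambda)^{-1/2}k_z,\qquad \ell(z)=\|\psi(z)\|_\CH^2 .
\]
The function $\ell$ is the \emph{leverage}. Its mean $\int\ell\gamma$ is the number of degrees of freedom of kernel ridge regression (KRR).

\section{Overparameterized hyper-kernel ridge regression}\label{sec:hkrr}

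\subsection{The objective}

As in \cite{HKRR}, HKRR minimizes over $\CB=\{B\in\R^{d\times D}:\|B\|\le1\}$ the function
\begin{equation}\label{eq:H}
\hat H(B)=\min_{g\in\CH}\ \frac1m\sum_{i=1}^m\big(y_i-g(Bx_i)\big)^2+\lambda\|g\|_\CH^2
=\lambda\,\mathbf y^\top(K_B+\lambda mI)^{-1}\mathbf y ,
\end{equation}
where $(K_B)_{ij}=k(Bx_i,Bx_j)$. We denote the inner minimizer by $\hat g_B$ and set $\hat f_B(x)=\hat g_B(Bx)$.

Let $\CS=\{B:BB^\top=I_d\}\subset\CB$. We write $\grad$ and $\Hess$ for the gradient and Hessian on this manifold, with the Frobenius metric. For $B\in\CS$, put
\[
W=BB_*^\top,\qquad Q=W^\top W,\qquad \Delta(B)=\|B_*(I-B^\top B)\|=\sqrt{1-\lambda_{\min}(Q)} .
\]
Thus $\Delta(B)=0$ when the row space of $B$ contains the index space, and $\Delta(B)=1$ when some index direction is missed entirely.

\subsection{Computing a solution}

VarPro solves the inner problem exactly and takes a projected gradient step in $B$:
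\begin{equation}\label{eq:varpro}
B^{t+1}=\CP_\CB\big(B^t-\eta\nabla\hat H(B^t)\big).
\end{equation}
The projection $\CP_\CB$ clips singular values at one. This is the iteration of \cite{HKRR}, with a constant step and all data points as centers.

We also study \emph{minibatch VarPro}. Step $t$ draws a fresh batch, forms its objective $\hat H_t$ by \eqref{eq:H}, and sets
\begin{equation}\label{eq:mini}
B^{t+1}=\CP_\CB(B^t-\eta G_t),\qquad G_t=\nabla\hat H_t(B^t)\big(I-(B^t)^\top B^t\big).
\end{equation}

\subsection{The role of overfitting}

Let $r_B=y-\E[y\mid Bx]$. Our analysis compares $\hat H$ on $\CS$ with
\begin{equation}\label{eq:F}
F(B)=\E[r_B^2]-\frac1m\E\big[r_B^2\,\ell(Bx)\big].
\end{equation}
The first term is the best risk achievable from $Bx$. The second is a heteroscedastic form of the classical optimism of the training error \cite{Efron}. Lemma~\ref{lem:exp} shows that $\hat H-F$ and its first two derivatives along rotations are of order $\sqrt{D/m}$, up to logarithms. In our regime this is much smaller than the second term of \eqref{eq:F}. Since $\ell$ is large in the tails, that term rewards directions along which $r_B^2$ grows.

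\section{Theoretical results}\label{sec:thms}

\subsection{The landscape of the training objective}

We first describe the condition on the link. Let $u,u'\sim N(0,I_{d_*})$ be independent. For $0\preceq Q\preceq I$, put
\[
z_Q=Q^{1/2}u+(I-Q)^{1/2}u',\qquad r_Q=g_*(u)-\E[g_*(u)\mid z_Q].
\]
The vector $z_Q$ carries the same information about $u$ as $Bx$ does about $B_*x$. We call a unit vector $e\in\ker Q$ \emph{visible at $Q$} if
\begin{equation}\label{eq:vis}
\E\big[r_Q\,e^\top u\mid z_Q\big]\not\equiv0
\qquad\text{or}\qquad
\E\big[r_Q^2\,\big((e^\top u)^2-1\big)\big]>0 .
\end{equation}

\begin{ass}\label{ass}
\leavevmode
\begin{enumerate}[label=1.\arabic*]
\item (Data). The noise $y-f_*(x)$ is $N(0,\sigma^2)$ with $\sigma>0$ and is independent of $x$. The link $g_*$ is a polynomial that does not depend on $D$.
\item (Visibility). At every singular $Q$, some unit vector of $\ker Q$ is visible.
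\item (Kernel and ridge). The kernel is the Mat\'ern kernel with norm $\|g\|_\CH^2=\int|\mathcal Fg(\omega)|^2(1+|\omega|^2)^s\,d\omega$, where $\mathcal F$ is the unitary Fourier transform. Here $s=\nu+d/2$, with $\nu=5/2$ for odd $d$ and $\nu=3$ for even $d$. The ridge is $\lambda=m^{-2/3}$.
\end{enumerate}
\end{ass}

The first alternative in \eqref{eq:vis} is the staircase, or leap one, condition \cite{ABM,BBP}. The second covers links that are hard for correlational methods. We call $g_*$ \emph{fully visible} if, at every singular $Q$, every unit vector of $\ker Q$ is visible. Suppose $g_*$ is not constant along any direction. By Lemma~\ref{lem:ex}, it is fully visible in each of the following cases.
\begin{itemize}
\item No two positive degrees in its Hermite expansion differ by exactly two. This includes $\phi_p(u_1)$, the product $u_1\cdots u_p$, and every other link of pure Hermite degree $p$, for any $p$ and $d_*$.
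\item It is a single-index link of degree at most $13$.
\end{itemize}

For $d>6\nu$, define
\[
\vartheta_d=\frac{3(d+2\nu)}{d-6\nu},\qquad \kappa=\frac{\lambda^{-d/(2s)}}{m}.
\]
The exponent $\vartheta_d$ tends to $3$ as $d\to\infty$. The quantity $\kappa\le m^{-1/3}$ is the order of the number of degrees of freedom per sample. The next theorem is proved in Appendix~\ref{app:land}.

\begin{thm}\label{thm:land}
Suppose Assumption~\ref{ass} holds. There is $d_0\ge\max\{19,d_*+2\}$, depending only on $g_*$, with the following property. For every $d\ge d_0$ and $\vartheta>\vartheta_d$ there are constants $c,C,m_0>0$, independent of $D$ and $B_*$, such that if $D\ge d+d_*$ and $m\ge\max\{m_0,D^\vartheta\}$, then with probability at least $1-m^{-2}$ the following hold for all $B\in\CS$.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta(B)^2\ge1/2$, then $\Hess\hat H(B)$ has an eigenvalue at most $-c\kappa$.
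\item If $\Delta(B)^2\le1/2$, then $\|\grad\hat H(B)\|_F\ge c\Delta(B)-\sqrt{D/m}\,\log^Cm$.
\item $\CR(\hat f_B)-\CR(f_*)\le C\big(\Delta(B)^2+\kappa\big)$.
\end{enumerate}
In particular, every $B\in\CS$ with $\grad\hat H(B)=0$ and $\Hess\hat H(B)\succeq0$ satisfies
\begin{equation}\label{eq:good}
\Delta(B)\le C\sqrt{\frac Dm}\,\log^Cm,\qquad \CR(\hat f_B)-\CR(f_*)\le Cm^{-1/3}.
\end{equation}
For $d_*=1$ one can take $d_0=19$.
\end{thm}

\begin{rem}[Independence from the information exponent]
For every $\varepsilon>0$, a latent dimension independent of $D$ makes $D^{3+\varepsilon}$ samples sufficient. The link affects $d_0$ and the constants, but not $\vartheta_d$. Correlational lower bounds do not apply, because $\hat H$ involves the squares $y_i^2$.
\end{rem}

\begin{rem}[The theorem fails with infinite data]
Let $g_*$ have mean zero and $p_*\ge2$, and replace the empirical mean in \eqref{eq:H} by an expectation. For any $d$ and $\lambda$, the resulting objective differs from $\E y^2$ by at most $\E(\E[y\mid Bx])^2=O(\|W\|^{2p_*})$. Its gradient and Hessian therefore vanish at every $B\in\CS$ orthogonal to the index space. At these points the negative curvature in (a) is purely a finite-sample effect.
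\end{rem}

\begin{rem}[The sign in \eqref{eq:vis} matters]\label{rem:sign}
Let $d_*=1$ and $p_*\ge2$, and suppose the second quantity in \eqref{eq:vis} is negative. This first becomes possible at degree $14$. For $d\ge19$ and large $m$, every $B$ with $W=0$ is then a local minimizer of $\E\hat H$ on $\CS$; see Appendix~\ref{app:mini}. For such links, overfitting pushes the representation away from the index.
\end{rem}

\subsection{Optimization guarantees}

Theorem~\ref{thm:land} concerns $\CS$, whereas VarPro runs on $\CB$. Overfitting resolves this as well. Spreading out the latent points lowers the training error, so the constraint $\|B\|\le1$ stays active in every direction. The next two theorems are proved in Appendix~\ref{app:opt}.

\begin{thm}[Global convergence of VarPro]\label{thm:varpro}
Under the conditions of Theorem~\ref{thm:land}, with probability at least $1-m^{-2}$ the sample has the following property. For every sufficiently small $\eta>0$ and almost every $B^0\in\CS$, the iterates \eqref{eq:varpro} remain in $\CS$ and converge to a point satisfying \eqref{eq:good}.
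\end{thm}

Theorem~\ref{thm:varpro} does not bound the number of iterations. For minibatch VarPro we obtain such a bound, together with a nearly linear sample size.

\begin{thm}[Minibatch VarPro]\label{thm:mini}
Suppose Assumption~\ref{ass} holds and $g_*$ is fully visible. Let $d\ge d_0$ and $D\ge d+d_*$. There are a batch size $m$ and constants $C_1,C$, all independent of $D$ and $B_*$, such that the following holds. Draw $B^0$ uniformly from $\CS$ and run \eqref{eq:mini} for $T$ steps with $\eta=C_1\log T/T$. If $T\ge2$ and $T\ge CD\log^2T$, then with probability at least $1-C/\log T$,
\[
\Delta(B^T)^2\le\frac{D\log^3T}{T}.
\]
The algorithm uses $mT$ samples and $O(DT)$ arithmetic operations and kernel evaluations.
\end{thm}

\subsection{Comparison with other works}

HKRR descends from hyper-RBF networks \cite{PG} and kernel dimension reduction \cite{FBJ}, and VarPro from \cite{GP}. The finite-sample guarantees in \cite{FBJ,CLLR,HKRR} are for global minimizers. Stationary points and gradient flows of related objectives are studied at the population level in \cite{LR,RLJ}. Recovery of the index space from the gradients of a single KRR fit is studied in \cite{ZDDF}.

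The closest geometric analysis is that of Bietti, Bruna and Pillaud-Vivien \cite{BBP}. They study the population flow of the first term of \eqref{eq:F}, which passes near degenerate saddles and needs a time polynomial in $D$ whose degree depends on the link. We borrow their Hermite description of that term. For single-index models, \cite{BBSS} locates the empirical critical points near either the index or the equator, and avoids the equator with a sample size that depends on $p_*$. To our knowledge, Theorem~\ref{thm:land} is the first result that excludes all uninformative local minima of an empirical least-squares objective, with an unknown link of arbitrary information exponent, at a fixed polynomial sample size.

A nearly linear sample size is already attained by other algorithms, and Theorem~\ref{thm:mini} does not improve on them. Spectral methods achieve it by transforming the labels \cite{MM,CM,DLB}. In particular, Chen and Meka \cite{CM} learn polynomial links by examining the inputs with large residuals, an idea related to \eqref{eq:vis}. Gradient methods can produce label transformations implicitly by reusing samples \cite{Dandi,LOSW,Arnaboldi}; see also \cite{ZWFL,MW,Kov} for layer-wise and full-batch training. In our setting the transformation is already contained in the value of the KRR objective.

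Two ingredients of the proofs are known. The pointwise limit of the leverage in Lemma~\ref{lem:feat}(c) is due to Pauwels, Bach and Vert \cite{PBV}; we reprove it in the form we need. The use of a spare latent direction to produce negative curvature is the rank-deficiency argument of low-rank optimization \cite{BM}.

\section{Conclusion}\label{sec:concl}

For a class of Gaussian MIMs with arbitrary information exponent, we have connected the statistical and the algorithmic theory of HKRR. The optimism of the training error turns the flat regions of the population objective into regions of negative curvature, and VarPro then finds the index space.

Several questions remain. We do not know whether the exponent $3$ is optimal, and our constants may grow quickly with $d$. We prove that a large latent dimension is sufficient, not that it is necessary. We also do not treat non-Gaussian inputs, alternating gradient descent, or Nystr\"om approximations. In particular, the mechanism needs many degrees of freedom, so it need not explain the experiments with few centers in \cite{HKRR}.

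\appendix

\section{Preliminary lemmas and a uniform expansion of the objective}\label{app:exp}

This appendix does not use the visibility assumption. Throughout, $d\ge19$, $m\ge D^\vartheta$ with $\vartheta>\vartheta_d$, and $m$ is large. Constants may depend on $g_*,\sigma,d,\vartheta$. We write $X\lesssim Y$ for $X\le CY\log^Cm$, and call a quantity \emph{negligible} if it is $O(m^{-K})$ for every $K$. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in $D$ and $B$.

Put $h=\lambda^{1/(2s)}$ and $\epsilon=\sqrt{D/m}$. The definitions give
\begin{equation}\label{eq:scales}
\kappa=\frac{h^{-d}}m=m^{-1/3}h^{2\nu},\qquad
\frac{\epsilon^2}{\kappa^2}=Dm^{-1/\vartheta_d}\le m^{-c},\qquad
\frac D{\lambda m}\le m^{-c},\qquad m^{-1/6}\le h^2 .
\end{equation}

\subsection{Leverage of the Mat\'ern kernel}

For a unit vector $a\in\R^d$, let $T_a$ be the Fourier multiplier $|a^\top\omega|/(1+|\omega|^2)^{1/2}$. Put $J_0=\sqrt\lambda(\Sigma+\lambda)^{-1/2}$ and $J_a=T_aJ_0$. All three are contractions of $\CH$.

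\begin{lem}\label{lem:feat}
Let $\alpha$ be a multi-index with $|\alpha|\le2$.
\begin{enumerate}[label=(\alph*)]
\item The map $\partial^\alpha\psi$ is bounded and $\frac14$-H\"older, with both constants at most $C\lambda^{-1/2}$.
\item For all $v\in\CH$ and $z\in\R^d$,
\[
h^{2|\alpha|}\int\langle v,\partial^\alpha\psi\rangle^2\gamma\le C\|v\|^2,\qquad
h^{d+2|\alpha|}\|\partial^\alpha\psi(z)\|^2\gamma(z)\le C\gamma(z)^{d/(4s)} .
\]
\item There are a constant $c'>0$ and a function $\iota>0$ such that, for every $z$ and uniformly in $a$,
\[
h^d\ell(z)\gamma(z)\to c'\gamma(z)^{d/(2s)},\qquad
h^d\|J_0\psi(z)\|^2\to\iota(z),\qquad h^d\|J_a\psi(z)\|^2\to\iota(z)/d .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $g=(\Sigma+\lambda)^{-1/2}v$. Then $\langle v,\partial^\alpha\psi(z)\rangle=\partial^\alpha g(z)$ and $\|v\|^2=\int g^2\gamma+\lambda\|g\|_\CH^2$. Since $\nu\ge5/2$, part (a) follows from the embedding $H^s\subset C^{2,1/4}$.

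For (b), first suppose $\gamma(z)\ge\lambda$, and let $h\le\rho\le h\gamma(z)^{-1/(4s)}$. Then $\rho\le\sqrt h$ and $|z|\le C\sqrt{\log m}$, so $\gamma$ varies by a bounded factor on the ball of radius $\rho$ about $z$. Also $\gamma(z)\rho^{2s}\le\lambda$. As $s$ is an integer, the Sobolev inequality on this ball gives
\[
\gamma(z)\rho^{d+2|\alpha|}|\partial^\alpha g(z)|^2\le C\int_{|z'-z|\le\rho}\big(g^2\gamma+\lambda|\nabla^sg|^2\big)\,dz' .
\]
Take $\rho=h$ and integrate over $\{\gamma\ge\lambda\}$. Together with $\int_{\gamma<\lambda}|\partial^\alpha g|^2\gamma\le\lambda\|g\|_\CH^2$, this gives the first bound. Taking the largest $\rho$ gives the second bound where $\gamma\ge\lambda$. Where $\gamma<\lambda$, part (a) bounds its left side by $C\lambda^{d/(2s)}\gamma/\lambda\le C\gamma^{d/(2s)}$.

For (c), fix $z$ and consider on $H^s$ the quadratic forms
\[
\CE_h(U)=\int U(\xi)^2\gamma(z+h\xi)\,d\xi+\int|\mathcal FU(\omega)|^2(h^2+|\omega|^2)^s\,d\omega,\qquad h\ge0 .
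\]
Let $U_h$ represent evaluation at $0$ in the inner product $\CE_h$. A change of variables gives
\[
\big((\Sigma+\lambda)^{-1}k_z\big)(z+h\xi)=h^{-d}U_h(\xi),\qquad \CE_h(U_h)=U_h(0)=h^d\ell(z).
\]
Moreover $\mathcal FU_0=(2\pi)^{-d/2}/(\gamma(z)+|\omega|^{2s})$. Hence $U_0$ is radial and $U_0(0)=c'\gamma(z)^{d/(2s)-1}$.

By (b), $\CE_h(U_h)$ is bounded. Along a subsequence attaining $\limsup U_h(0)$, the functions $U_h$ therefore converge to some $U$, weakly in $H^s_{\rm loc}$ and locally uniformly. Lower semicontinuity gives $\CE_0(U)\le U(0)$. Since $U(0)^2\le\CE_0(U)U_0(0)$, we get $\limsup U_h(0)\le U_0(0)$. On the other hand,
\[
0\le\CE_h(U_h-U_0)=U_h(0)-2U_0(0)+\CE_h(U_0),
\]
and $\CE_h(U_0)\to U_0(0)$ by dominated convergence. Thus $U_h(0)\to U_0(0)$ and $\CE_h(U_h-U_0)\to0$. Finally,
\[
h^d\|J_0\psi(z)\|^2=\int|\mathcal FU_h|^2(h^2+|\omega|^2)^s,\quad
h^d\|J_a\psi(z)\|^2=\int|\mathcal FU_h|^2(a^\top\omega)^2(h^2+|\omega|^2)^{s-1}.
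\]
In both integrals we may replace $U_h$ by $U_0$ in the limit. The claim follows with $\iota(z)=\int|\mathcal FU_0|^2|\omega|^{2s}$, because $U_0$ is radial.
\end{proof}

\subsection{Concentration inequalities}

\begin{lem}\label{lem:conc}
Let $\chi,\chi_1,\dots,\chi_m$ be i.i.d.\ in a separable Banach space. Suppose $\E e^{\|\chi\|/K}\le2$, and $\E L(\chi)^2\le v_0$ for all linear functionals with $\|L\|\le1$. Let $S=\|\frac1m\sum_i\chi_i-\E\chi\|$ and $K'=2K\log m$. For $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,
\[
|S-\E S|\le C\sqrt{\frac{(v_0+K'\E S)\tau}m}+\frac{CK'\tau}m .
\]
\end{lem}

\begin{proof}
For summands bounded by $K'$, this is Talagrand's inequality \cite{Tal,Massart}. Apply it to $\chi1\{\|\chi\|\le K'\}$. The remainder $\chi'=\chi1\{\|\chi\|>K'\}$ satisfies $\E e^{\|\chi'\|/(2K)}\le1+2/m$. Hence $\E\|\chi'\|\le4K/m$, and $\sum_i\|\chi_i'\|\le2K(\tau+2)$ with probability at least $1-e^{-\tau}$. Truncation thus changes $S$ and $\E S$ by at most $CK\tau/m$.
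\end{proof}

We also use Rudelson's inequality in the form of \cite[Theorem 5.48]{Ver}, which extends to Hilbert spaces by finite-rank approximation. For i.i.d.\ vectors and $\delta=\E\max_i\|\chi_i\|^2\,\log m/m$,
\begin{equation}\label{eq:rud}
\E\Big\|\frac1m\sum_i\chi_i\otimes\chi_i-\E\chi\otimes\chi\Big\|\le C\Big(\sqrt{\delta\|\E\chi\otimes\chi\|}+\delta\Big).
\end{equation}

\subsection{The expansion}

For $B\in\CS$ and unit vectors $a\in\R^d$ and $w\in\ker B$, define the \emph{rotation}
\begin{equation}\label{eq:rot}
B_t=B+a\big((\cos t-1)\,a^\top B+\sin t\;w^\top\big).
\end{equation}
It lies in $\CS$ and has unit speed. Its acceleration $-aa^\top B$ at $t=0$ is normal to $\CS$. Derivatives of $\hat H(B_t)$ at $0$ therefore evaluate $\grad\hat H$ and $\Hess\hat H$ in the direction $aw^\top$.

Given $Bx=z$, the vector $B_*x$ has law $N(W^\top z,I-Q)$. Hence
\[
\mu_W(z)=\E[y\mid Bx=z],\qquad v_W(z)=\Var(y\mid Bx=z)\ge\sigma^2
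\]
are fixed polynomials in $(W^\top z,Q)$.

\begin{lem}\label{lem:exp}
With probability at least $1-m^{-2}$, the following hold for all $(B,a,w)$.
\begin{enumerate}[label=(\alph*)]
\item For $j=0,1,2$, we have $\big|\frac{d^j}{dt^j}(\hat H-F)(B_t)\big|\lesssim\epsilon$ at $t=0$.
\item We can write $\hat g_B=\tilde\mu+(\Sigma+\lambda)^{-1/2}\hat v$, where $\|\tilde\mu\|_\CH\lesssim1$, the norm $\|\tilde\mu-\mu_W\|_{L^2(\gamma)}$ is negligible, and
\[
\|J\hat v\|^2=\frac1m\E\big[r_B^2\|J\psi(Bx)\|^2\big]+o(\kappa)\qquad\text{for }J\in\{I,J_0,J_a\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: an exact formula.}
Let $\bar y$ be $y$ clipped at $\pm(\log m)^{1+\deg g_*}$. Outside an event of negligible probability, $\bar y_i=y_i$ and $|x_i|\le m$ for all $i$.

Fix a smooth compactly supported $\varphi$ equal to one on the unit ball, and put $\tilde\mu(z)=\varphi(z/\log m)\mu_W(z)$. This function and its derivatives in $(z,W)$ of any fixed order are $\lesssim1$, both uniformly and in $\CH$. Write $z=Bx$, $\psi=\psi(z)$, $\bar r=\bar y-\tilde\mu(z)$ and $\zeta=\bar r\psi$. Define
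\[
A=\frac1m\sum_i\psi_i\otimes\psi_i+\lambda(\Sigma+\lambda)^{-1},\qquad
\bar b=\frac1m\sum_i\zeta_i,\qquad b=\bar b-\lambda(\Sigma+\lambda)^{-1/2}\tilde\mu .
\]
Substitute $g=\tilde\mu+(\Sigma+\lambda)^{-1/2}v$ in \eqref{eq:H} and minimize over $v$. This gives $\hat v=A^{-1}b$ and
\begin{equation}\label{eq:exact}
\hat H(B)=\frac1m\sum_i\bar r_i^2+\lambda\|\tilde\mu\|_\CH^2-\langle b,A^{-1}b\rangle .
\end{equation}

\emph{Step 2: bounds for one sample.}
Fix $(B,a,w)$ and regard all these quantities as functions of $t$ along \eqref{eq:rot}. Let $\sD^j=h^j\,d^j/dt^j$, evaluated at $t=0$. Let $\xi=w^\top x$ and $\Upsilon=1+\xi^2+|z|^2$, so that $\E e^{\Upsilon/C}\le2$. We have
\[
\sD\psi=h\xi\,\partial_a\psi,\qquad \sD^2\psi=h^2\xi^2\partial_a^2\psi-h^2(a^\top z)\,\partial_a\psi .
\]
For $j\le2$, Lemma~\ref{lem:feat}(a) and the bounds on $\tilde\mu$ give
\begin{equation}\label{eq:env}
\|\sD^j\psi\|\le C\lambda^{-1/2}\Upsilon^{j/2},\qquad |d^j\bar r/dt^j|\lesssim\Upsilon^{j/2}.
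\end{equation}
By Lemma~\ref{lem:feat}(b), for $|\alpha|\le2$,
\begin{equation}\label{eq:mom}
\E\big[\Upsilon^2\langle v,h^{|\alpha|}\partial^\alpha\psi\rangle^2\big]\lesssim\|v\|^2,\qquad
\E\big[\Upsilon^2\|h^{|\alpha|}\partial^\alpha\psi\|^2\big]\lesssim h^{-d},
\end{equation}
because the contribution of $\{\Upsilon>\log^2m\}$ is negligible.

For every $t$ we have $B_tx\sim\gamma$, hence $\E A=I$. We also have $\E[r_{B_t}\psi(B_tx)]=0$. Outside an event of negligible probability, $\bar r$ agrees with $r_{B_t}$ for $t$ near $0$. By the Cauchy--Schwarz inequality, $\E\sD^j\zeta$ is therefore negligible. For the same reason, replacing $\bar r$ by $r_{B_t}$ in any expectation below makes a negligible change.

In Steps 3--5 we apply Lemma~\ref{lem:conc} with $\tau=C_0D\log m$, where $C_0$ is large.

\emph{Step 3: the residuals.}
By \eqref{eq:env}, $|d^j\bar r^2/dt^j|\lesssim\Upsilon$ for $j\le2$. So the first term of \eqref{eq:exact} and its first two derivatives differ from those of $\E r_{B_t}^2$ by $\lesssim\epsilon$. The second term and its derivatives are $\lesssim\lambda\le\epsilon$.

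\emph{Step 4: the covariance.}
Apply \eqref{eq:rud} to the vector $(\psi,\sD\psi,\sD^2\psi)\in\CH^3$. By \eqref{eq:env} and \eqref{eq:mom}, $\E\|\sD^j(A-I)\|\lesssim(\lambda m)^{-1/2}$.

Next apply Lemma~\ref{lem:conc} to $\sD^j(\psi\otimes\psi)$ in the space of compact self-adjoint operators. By convexity, it suffices to compute $v_0$ on the functionals $M\mapsto\langle v,Mv\rangle$ with $\|v\|\le1$. Thus \eqref{eq:env} and \eqref{eq:mom} give $K,v_0\lesssim1/\lambda$, and
\[
\|\sD^j(A-I)\|\lesssim\sqrt{D/(\lambda m)},\qquad j\le2 .
\]
The right side tends to zero polynomially, so the same bound holds for $\sD^j(A^{-1}-I)$.

\emph{Step 5: the fitted noise.}
Let $J$ be a fixed contraction and $\chi=J(\sD^j\zeta\pm\sD^l\zeta)$, with $j,l\le2$. In Lemma~\ref{lem:conc} we have $v_0\lesssim1$, $K\lesssim m^{1/3}$ and
\[
\E S^2=\frac{\E\|\chi\|^2-\|\E\chi\|^2}m\lesssim\kappa .
\]
Thus $K'\E S\lesssim m^{1/6}$. Since $\epsilon\le m^{-1/3}$, we get $|S-\E S|\lesssim m^{1/12}\epsilon$. Integrating the tail bound gives $\Var S\lesssim m^{1/6}\epsilon^2$. By \eqref{eq:scales},
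\[
|S^2-\E S^2|\lesssim\sqrt\kappa\,m^{1/12}\epsilon+m^{1/6}\epsilon^2\lesssim h^2\epsilon .
\]
As $\E\chi$ is negligible, polarization yields
\begin{equation}\label{eq:bb}
\Big|\langle J\sD^j\bar b,J\sD^l\bar b\rangle-\frac1m\E\langle J\sD^j\zeta,J\sD^l\zeta\rangle\Big|\lesssim h^2\epsilon .
\end{equation}
In particular, $\|\sD^j\bar b\|\lesssim\sqrt\kappa$.

\emph{Step 6: uniformity.}
When all $|x_i|\le m$, Lemma~\ref{lem:feat}(a) shows that every quantity bounded in Steps 3--5, with $J\in\{I,J_0,J_a\}$, is $\frac14$-H\"older in $(B,a,w)$ with constant $m^C$. These triples form a bounded subset of a space of dimension at most $(d+2)D$. A net of mesh $m^{-C'}$ therefore has at most $e^{C''D\log m}$ points. A union bound, with $C'$ and then $C_0$ large, makes all the estimates uniform.

\emph{Step 7: conclusion.}
We have $\|\sD^j(b-\bar b)\|\lesssim\sqrt\lambda$. By Steps 4 and 5 and \eqref{eq:scales}, for $j\le2$,
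\begin{align*}
\big|\sD^j\langle b,(A^{-1}-I)b\rangle\big|&\lesssim\kappa\sqrt{D/(\lambda m)}=h^{2\nu}\epsilon,\\
\big|\sD^j(\|b\|^2-\|\bar b\|^2)\big|&\lesssim\sqrt{\kappa\lambda}+\lambda=m^{-1/2}(h^\nu+m^{-1/6})\lesssim h^2\epsilon .
\end{align*}
By \eqref{eq:bb} and the Leibniz rule, $\sD^j\|\bar b\|^2$ differs from $\frac1m\sD^j\E[r_{B_t}^2\ell(B_tx)]$ by $\lesssim h^2\epsilon$. Dividing these errors by $h^j$ and using \eqref{eq:exact} and Step 3 proves (a).

For (b), note that $\|\hat v-\bar b\|\le m^{-c}\sqrt\kappa$, and use \eqref{eq:bb} with $j=l=0$.
\end{proof}

\section{The landscape: proof of Theorem~\ref{thm:land}}\label{app:land}

\subsection{Geometry of the deterministic objective}

Define
\[
\Phi(Q)=\int\mu_W^2\gamma,\qquad
\Psi_\beta(Q)=\E_{z\sim N(0,(1+\beta)I_d)}\,v_W(z),\qquad
\Xi(Q)=\int(|z|^2-d)\,v_W\gamma .
\]
Under the law defining $\Psi_\beta$, we have $W^\top z\sim N(0,(1+\beta)Q)$. So $\Phi$ and $\Psi_\beta$ are polynomials in $(\beta,Q)$ that do not depend on $d$ or $D$. The same holds for $\Xi=2\partial_\beta\Psi_\beta|_{\beta=0}$, and
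\begin{equation}\label{eq:Psi}
\Psi_\beta=\E y^2-\Phi+\tfrac\beta2\,\Xi+O(\beta^2)
\end{equation}
coefficientwise. From now on, $\beta=2\nu/d$.

By \eqref{eq:F},
\[
F(B)=\E y^2-\Gamma(Q),\qquad \Gamma=\Phi+\kappa\int v_W\,h^d\ell\,\gamma .
\]
Since $\ell$ is radial, $\Gamma$ is a polynomial in $Q$ of bounded degree. The function $\gamma^{d/(2s)}$ is proportional to the density of $N(0,(1+\beta)I_d)$. Lemma~\ref{lem:feat}(b,c) and dominated convergence thus give, for some $c_d>0$,
\begin{equation}\label{eq:Gamma}
\Gamma=\Phi+c_d\kappa\big(\Psi_\beta+o(1)\big)\quad\text{coefficientwise.}
\end{equation}
Below, gradients in $Q$ are symmetric matrices.

\begin{lem}\label{lem:mono}
Suppose Assumption~\ref{ass} holds. There is $d_0$ as in Theorem~\ref{thm:land} such that, for $d\ge d_0$ and large $m$:
\begin{enumerate}[label=(\alph*)]
\item If $\lambda_{\min}(Q)\le1/2$, then $\lambda_{\max}\big((I-Q)^{1/2}\nabla\Gamma(Q)(I-Q)^{1/2}\big)\ge c\kappa$.
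\item If $\lambda_{\min}(Q)\ge1/2$, then $\nabla\Gamma(Q)\succeq cI$.
\item If $g_*$ is fully visible, then $e^\top\nabla\Gamma(Q)e\ge c\kappa$ for every $Q$ and every unit eigenvector $e$ of $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\Phi(Q)=\E[g_*(u)g_*(\tilde u)]$, where $u$ and $\tilde u$ are conditionally independent copies given $z_Q$. Their cross-covariance is $Q$. Differentiating in this covariance gives
\[
v^\top\nabla\Phi(Q)v=\E[\partial_vg_*(u)\,\partial_vg_*(\tilde u)]=\E\big(\E[\partial_vg_*(u)\mid z_Q]\big)^2\ge0 .
\]
Visibility at $Q=I-ee^\top$ forces $\partial_eg_*\not\equiv0$ for each unit vector $e$. When $Q\succ0$, conditional expectation given $z_Q$ is injective on polynomials, so $\nabla\Phi(Q)\succ0$. Compactness and \eqref{eq:Gamma} prove (b).

Now let $e$ be a unit eigenvector of $Q$ with eigenvalue $q$, and write $Q=Q_0+qee^\top$. We vary $q$ with $Q_0$ fixed. Let $u_e=e^\top B_*x$. After a rotation of $\R^d$, the latent variable is $z=(z_1,z')$, where $z_1$ has correlation $\sqrt q$ with $u_e$. The pair $(u_e,z_1)$ is independent of $z'$ and of the other index coordinates. With $\mu_j(z')=\E[y\,\phi_j(u_e)\mid z']$,
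\[
\mu_W=\sum_jq^{j/2}\phi_j(z_1)\mu_j(z'),\qquad \Phi=\sum_jq^j\,\E\mu_j^2 .
\]
Expand $\Xi=\E[(|z|^2-d)(y^2-\mu_W^2)]$ with the Hermite recurrence. Up to a term independent of $q$, it equals
\begin{align*}
q\,\E[y^2(u_e^2-1)]&-\sum_{j\ge1}q^j\,\E\big[(2j+|z'|^2-d+1)\mu_j^2\big]\\
&-2\sum_{j\ge0}\sqrt{(j+1)(j+2)}\,q^{j+1}\,\E[\mu_j\mu_{j+2}] .
\end{align*}
Suppose $e^\top\nabla\Phi(Q)e=0$. Then $\mu_1=0$, and $q\mu_j=0$ for all $j\ge2$. Differentiating in $q$ gives
\begin{equation}\label{eq:Xi}
e^\top\nabla\Xi(Q)e=\E[y^2(u_e^2-1)]-2\sqrt2\,\E[\mu_0\mu_2]=\E\big[(y-\mu_0)^2(u_e^2-1)\big].
\end{equation}
This is the second quantity in \eqref{eq:vis} for $(Q_0,e)$. The first quantity is $\mu_1$, which vanishes. We have shown that if $e$ is visible at $Q_0$, then $e^\top\nabla\Phi(Q)e>0$ or $e^\top\nabla\Xi(Q)e>0$.

Put $M_L=L\nabla\Phi+\nabla\Xi$. The function
\[
Q\mapsto\lambda_{\max}\big((I-Q)^{1/2}M_L(Q)(I-Q)^{1/2}\big)
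\]
is continuous, and it is nondecreasing in $L$. At each $Q$ with $\lambda_{\min}(Q)\le1/2$ it is positive for large $L$. Indeed, use $\nabla\Phi\succ0$ if $Q$ is invertible, and a visible vector otherwise. By compactness, a single $L$ makes it at least some $c_0>0$ on this whole set.

If $g_*$ is fully visible, the same argument applies on the compact set of all pairs $(Q,e)$ with $e$ a unit eigenvector, and gives $e^\top M_Le\ge c_0$. In both cases $L$ and $c_0$ depend only on $g_*$.

By \eqref{eq:Psi}, \eqref{eq:Gamma} and $\nabla\Phi\succeq0$, for large $m$,
\[
\nabla\Gamma\succeq\frac{c_d\kappa\beta}2\Big(M_L-\big(C_*\beta+o(1)\big)I\Big),
\]
where $C_*$ depends only on $g_*$. Choosing $d_0$ so that $C_*\beta\le c_0/2$ proves (a) and (c).

If $d_*=1$, no smallness of $\beta$ is needed. The derivative $\Phi'$ can vanish only at $q=0$, and only if $p_*\ge2$. In that case we may center $g_*$ without changing $\Psi_\beta$, and then $\Psi_\beta(q)=\sigma^2+\E_{N(0,1+\beta q)}g_*^2+O(q^2)$. Hence
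\begin{equation}\label{eq:single}
\Psi_\beta'(0)=\tfrac\beta2\,\E\big[(g_*(u)-\E g_*)^2(u^2-1)\big],
\end{equation}
which is positive by visibility. So $L\Phi'+\Psi_\beta'\ge c_0$ on $[0,1]$ for some $L,c_0>0$, and \eqref{eq:Gamma} gives (a) and (c).
\end{proof}

\subsection{Proof of the theorem}

We record one family of rotations. Take a singular value decomposition $W=\sum_j\sqrt{q_j}\,a_je_j^\top$. If $q_j<1$, then
\[
w_j=(I-B^\top B)B_*^\top e_j\big/\sqrt{1-q_j}
\]
is a unit vector in $\ker B$, and $B_*w_j=\sqrt{1-q_j}\,e_j$. The rotation \eqref{eq:rot} with $(a_j,w_j)$ changes only the $j$th singular value, which becomes $\sqrt{q_j}\cos t+\sqrt{1-q_j}\sin t$. At $t=0$, therefore,
\begin{equation}\label{eq:dQ}
\frac{dQ}{dt}=2\sqrt{q_j(1-q_j)}\;e_je_j^\top .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
We work on the event of Lemma~\ref{lem:exp}.

(a) Since $d>d_*$, there is a unit vector $a$ with $W^\top a=0$. For any unit $w\in\ker B$, the rotation with $(a,w)$ gives $Q_t=Q+\sin^2t\;vv^\top$, where $v=B_*w$. The second derivative of $F(B_t)$ at $0$ is thus $-2v^\top\nabla\Gamma(Q)v$.

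We have $B_*(I-B^\top B)B_*^\top=I-Q$. So the image under $B_*$ of the unit ball of $\ker B$ equals the image under $(I-Q)^{1/2}$ of the unit ball of $\R^{d_*}$. By Lemma~\ref{lem:mono}(a), some unit $w$ makes this second derivative at most $-2c\kappa$. By Lemma~\ref{lem:exp}(a) and \eqref{eq:scales}, the second derivative of $\hat H(B_t)$ differs from it by $o(\kappa)$.

(b) We may assume $\Delta(B)>0$. Use \eqref{eq:dQ} for the smallest eigenvalue $q_j=1-\Delta(B)^2\ge1/2$. By Lemma~\ref{lem:mono}(b), the first derivative of $F(B_t)$ is at most $-c\Delta(B)$. Lemma~\ref{lem:exp}(a) gives the claim.

(c) By Lemma~\ref{lem:exp}(b) and Lemma~\ref{lem:feat}(b),
\[
\|\hat g_B-\tilde\mu\|_{L^2(\gamma)}^2\le\|\hat v\|^2\le C\kappa .
\]
The distance from $\tilde\mu$ to $\mu_W$ is negligible. Finally,
\[
\E\big(f_*(x)-\mu_W(Bx)\big)^2=\Phi(I)-\Phi(Q)\le C\Delta(B)^2 .
\]

At a second-order critical point, (a) forces $\Delta^2<1/2$. Then (b) and (c) give \eqref{eq:good}.
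\end{proof}

\subsection{Examples of fully visible links}

\begin{lem}\label{lem:ex}
Suppose $\partial_eg_*\not\equiv0$ for every unit vector $e$. Then $g_*$ is fully visible if no two positive degrees in its Hermite expansion differ by exactly two, or if $d_*=1$ and $\deg g_*\le13$.
\end{lem}

\begin{proof}
Let $e\in\ker Q$ and view $r_Q$ as a polynomial in $(u,u')$. Gaussian integration by parts gives
\[
\E\big[r_Q^2((e^\top u)^2-1)\big]=2\E(\partial_eg_*)^2+2\E[r_Q\,\partial_e^2g_*].
\]
The Hermite degrees of $r_Q$ are among the positive Hermite degrees of $g_*$, and $\partial_e^2$ lowers degrees by two. In the first case the last term therefore vanishes.

In the second case, only $Q=0$ is singular. Write $g_*=\sum_jc_j\phi_j$. If $c_1\ne0$, the first alternative in \eqref{eq:vis} holds. Otherwise the second quantity equals
\[
\sum_{j\ge2}\Big(2jc_j^2+2\sqrt{(j+1)(j+2)}\,c_jc_{j+2}\Big).
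\]
This splits into two tridiagonal forms. Their pivots satisfy $\pi_2=4$, $\pi_3=6$ and $\pi_{j+2}=2(j+2)-(j+1)(j+2)/\pi_j$. The even pivots up to $\pi_{12}$ are $4,5,6,\frac{20}3,\frac{13}2,\frac{48}{13}$. The odd pivots up to $\pi_{13}$ are, to two decimals, $6,\ 6.67,\ 7.70,\ 8.65,\ 9.28,\ 9.19$. All are positive, so the form is positive definite up to degree $13$. The pivot $\pi_{14}$ is negative.
\end{proof}

\section{Proofs of the optimization guarantees}\label{app:opt}

\subsection{VarPro: proof of Theorem~\ref{thm:varpro}}

We use two published results.
\begin{enumerate}[label=(\roman*)]
\item Suppose a function has a Lipschitz gradient, and its sum with the indicator of a compact set has the Kurdyka--\L{}ojasiewicz property. Then projected gradient descent with a small constant step converges \cite[Section 5]{ABS}. The property holds for lower semicontinuous functions definable in an o-minimal structure \cite{BDLS}.
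\item Let a $C^1$ self-map of a manifold have an everywhere invertible differential. The initial points whose orbits converge to a fixed point where the differential has an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{Lee}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:varpro}]
We work on the event of Lemma~\ref{lem:exp}.

\emph{Step 1: the iterates stay in $\CS$.}
Let $B\in\CS$. Since $\hat H(OB)=\hat H(B)$ for orthogonal $O$, the matrix $N=\nabla\hat H(B)B^\top$ is symmetric. For a unit vector $a$, let $M_t=I+taa^\top$. Then $a^\top Na$ is the derivative of $\hat H(M_tB)$ at $0$.

Using $\hat g_B\circ M_t^{-1}$ in \eqref{eq:H} leaves the fitted values unchanged. This gives a differentiable upper bound on $\hat H(M_tB)$ that is tight at $t=0$, so the two derivatives at $0$ agree. Moreover,
\[
\|g\circ M_t^{-1}\|_\CH^2=\det M_t\int|\mathcal Fg(\omega)|^2\big(1+|M_t^{-1}\omega|^2\big)^s\,d\omega .
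\]
Differentiating, and using Lemma~\ref{lem:exp}(b) with $\lambda\|\tilde\mu\|_\CH^2=o(\kappa)$, we obtain
\[
a^\top Na=\lambda\|\hat g_B\|_\CH^2-2s\lambda\|T_a\hat g_B\|_\CH^2
=\|J_0\hat v\|^2-2s\|J_a\hat v\|^2+o(\kappa).
\]
By Lemma~\ref{lem:exp}(b), Lemma~\ref{lem:feat}(b,c) and dominated convergence, this equals
\[
\kappa\Big(1-\frac{2s}d\Big)\int v_W\,\iota\,\gamma+o(\kappa),
\]
uniformly in $a$ and $B$. Since $2s>d$ and $v_W\ge\sigma^2$, we have $N\prec0$ for large $m$. Consequently
\[
(B-\eta\nabla\hat H)(B-\eta\nabla\hat H)^\top\succeq I-2\eta N\succ I .
\]
All singular values are thus clipped to one. On $\CS$, the iteration \eqref{eq:varpro} coincides with the map $\mathcal T_\eta:\CS\to\CS$ that sends $B$ to the polar factor of $B-\eta\nabla\hat H(B)$.

\emph{Step 2: convergence.}
Since $\nu>2$, the kernel has bounded continuous derivatives up to order four, and so does $\hat H$. As a function of the distance $\rho$, the kernel is either a polynomial times $e^{-\rho}$, or of the form $A_1(\rho^2)+A_2(\rho^2)\log\rho$ with $A_1,A_2$ entire. Hence $\hat H|_\CB$ is definable in the o-minimal structure $\R_{\rm an,exp}$. By (i), the iterates converge to a fixed point $B^\infty$ of $\mathcal T_\eta$. At a fixed point, $\nabla\hat H(B^\infty)$ is a symmetric matrix times $B^\infty$, so $\grad\hat H(B^\infty)=0$.

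\emph{Step 3: saddles are avoided.}
The map $(\eta,B)\mapsto\mathcal T_\eta(B)$ is $C^2$ near $\{0\}\times\CS$. It satisfies $\mathcal T_0=\mathrm{id}$ and $\partial_\eta\mathcal T_\eta|_{\eta=0}=-\grad\hat H$. By compactness, its differential in $B$ is invertible for small $\eta$. At critical points this differential equals $I-\eta\Hess\hat H+o(\eta)$ as $\eta\to0$, uniformly.

By Theorem~\ref{thm:land}(a) and the continuity of eigenvalues, for small $\eta$ it has an eigenvalue of modulus greater than one at every fixed point with $\Delta^2\ge1/2$. By (ii), $\Delta(B^\infty)^2<1/2$ for almost every $B^0$. Parts (b) and (c) of Theorem~\ref{thm:land} then give \eqref{eq:good}.
\end{proof}

\subsection{Minibatch VarPro: proof of Theorem~\ref{thm:mini}}\label{app:mini}

\begin{lem}\label{lem:mean}
Let $d\ge\max\{19,d_*\}$. On $\CS$ we have $\E\hat H(B)=\E y^2-\bar\Gamma(Q)$, where $\bar\Gamma$ is a polynomial that does not depend on $D$. Moreover, $\bar\Gamma=\Gamma+o(\kappa)$ coefficientwise as $m\to\infty$.
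\end{lem}

\begin{proof}
In \eqref{eq:H}, condition on the latent points $Bx_i$, whose law does not depend on $B$ or $D$. The conditional expectation of $y_iy_j$ is a polynomial in $W$ of degree at most $2\deg g_*$. So $\E\hat H$ is such a polynomial. It is invariant under $W\mapsto OW$ for orthogonal $O$, and is therefore a polynomial in $Q=W^\top W$ of bounded degree.

To estimate it we may take $D=d+d_*$, where every $0\preceq Q\preceq I$ occurs. Apply Lemma~\ref{lem:exp}(a) with $j=0$, and use $0\le\hat H\le|\mathbf y|^2/m$ on the exceptional event. This gives $\sup_Q|\bar\Gamma-\Gamma|\lesssim m^{-1/2}$, which is $o(\kappa)$ by \eqref{eq:scales}. All norms on polynomials of bounded degree are equivalent.
\end{proof}

Remark~\ref{rem:sign} follows. In its setting, Lemma~\ref{lem:mean}, \eqref{eq:Gamma} and \eqref{eq:single} give $\bar\Gamma'(0)<0$ for large $m$.

\begin{proof}[Proof of Theorem~\ref{thm:mini}]
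By Lemmas~\ref{lem:mono}(c) and~\ref{lem:mean}, we can fix a batch size $m$ and $c_1>0$, independent of $D$, such that
\begin{equation}\label{eq:drift}
e^\top\nabla\bar\Gamma(Q)e\ge c_1\quad\text{for every $Q$ and every unit eigenvector $e$ of $Q$.}
\end{equation}
Constants may now depend on $m$. Put $\Lambda=\log T$ and $\eta=\Lambda/(c_1T)$. We track
\[
V(W)=\tr(W^\top W)^{-1}-d_*=\sum_j\frac{1-q_j}{q_j}\ \ge\ \Delta(B)^2 .
\]

\emph{Step 1: one iteration.}
Fix $B\in\CS$ with $V\le D\Lambda$. Let $G$ be as in \eqref{eq:mini} and $U=GB_*^\top$. Differentiating \eqref{eq:H} gives $\nabla\hat H=\sum_ib_ix_i^\top$ with $|b_i|\le C|\mathbf y|^2$. Hence $\E\|G\|^2\le CD$. All moments of $\|U\|$ are bounded, because $B_*(I-B^\top B)x_i\sim N(0,I-Q)$.

Since $GB^\top=0$, the next iterate is $(I+\eta^2GG^\top)^{-1/2}(B-\eta G)\in\CS$. Its potential $V^+$ satisfies
\begin{equation}\label{eq:Vplus}
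V^++d_*\le(1+\eta^2\|G\|^2)\big(V(W-\eta U)+d_*\big).
\end{equation}
In the notation of \eqref{eq:dQ}, we have $a_j^\top Ue_j=\sqrt{1-q_j}\,a_j^\top\nabla\hat H(B)w_j$, which is zero if $q_j=1$. By \eqref{eq:dQ} and \eqref{eq:drift},
\[
\E[a_j^\top Ue_j]\le-2c_1\sqrt{q_j}\,(1-q_j).
\]
As $\nabla V=-2\sum_jq_j^{-3/2}a_je_j^\top$, it follows that $\E\langle\nabla V,-\eta U\rangle\le-4c_1\eta V$.

Let $\mathcal G=\{\|U\|\le T^{1/4}\}$. If the constant in the condition on $T$ is large, then $\sigma_{\min}(W)\ge T^{-1/2}$, and $\eta\|U\|\le\sigma_{\min}(W)/2$ on $\mathcal G$. Along the segment from $W$ to $W-\eta U$, the quantity $V+d_*$ then grows by a factor of at most $4$. On the same segment, the Hessian of $V$ has norm at most
\[
C\sigma_{\min}(W)^{-4}\le CD\Lambda(V+1).
\]
Restricting the linear term to $\mathcal G$ changes its mean by at most $C\eta T^{3/2}\,\E[\|U\|1_{\mathcal G^c}]\le C\eta^2$. Taylor's formula and \eqref{eq:Vplus} now give
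\begin{equation}\label{eq:step}
\E[V^+1_{\mathcal G}]\le(1-4c_1\eta)V+C\eta^2D\Lambda(V+1)\le(1-3c_1\eta)V+C\eta^2D\Lambda .
\end{equation}
The last inequality holds when $T/(D\Lambda^2)$ exceeds a large enough constant.

\emph{Step 2: the initialization.}
For uniform $B^0$, the potential $V_0$ has the law of $\tr(S_1^{-1}S_2)$. Here $S_1$ and $S_2$ are independent $d_*\times d_*$ Wishart matrices with $d$ and $D-d$ degrees of freedom. Since $d\ge d_*+2$,
\[
\E V_0=\frac{d_*(D-d)}{d-d_*-1}\le CD .
\]

\emph{Step 3: iterating.}
Let $\mathcal A_t$ be the event that $V_i\le D\Lambda$ and $\|U_i\|\le T^{1/4}$ for all $i<t$. Put $\bar V_t=\E[V_t1_{\mathcal A_t}]$ and $p_t=\mathbb P(\mathcal A_t,\ V_t>D\Lambda)$. By \eqref{eq:step},
\[
\bar V_{t+1}\le(1-3c_1\eta)(\bar V_t-D\Lambda p_t)+C\eta^2D\Lambda ,
\]
where $\bar V_t-D\Lambda p_t\ge0$. Dropping the contraction factor and summing gives
\[
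\sum_{t<T}p_t\le\frac C\Lambda+CT\eta^2\le\frac{C}{\Lambda}.
\]
By the eighth moment bound, the probability that some $\|U_i\|$ exceeds $T^{1/4}$ is at most $C/T$. Hence $\mathbb P(\mathcal A_T^c)\le C/\Lambda$.

Dropping $p_t$ instead gives
\[
\bar V_T\le CDT^{-3}+C\eta D\Lambda\le CD\Lambda^2/T .
\]
By Markov's inequality, $V_T\le D\Lambda^3/T$ with probability at least $1-C/\Lambda$. Each iteration costs $O(D)$ operations, because $m$ and $d$ are constants.
\end{proof}

\end{document}
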